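\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathcal Z_{nk}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}
\newcommand{\toL}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf A short proof of Wilks' theorem for empirical likelihood
in a two-phase nonlinear model, with complete or missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
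Salloum (2014) stated that an empirical likelihood statistic for the difference
between the parameters of a two-phase nonlinear regression is asymptotically
chi-squared. We give a short, self-contained proof. One orthogonal projection
traps the statistic between two multiples of a quadratic form, and a first-order
Taylor formula shows that the nuisance parameter cancels between the phases. No
bound or expansion of the Lagrange multiplier is needed. The nuisance parameter
may be replaced by its maximum empirical likelihood estimator, by its least
squares estimator, or by any value within $\oP(n^{-1/4})$ of the truth. It cannot
in general be defined by the joint score equations of the original paper: an
example shows that the theorem is false for that choice. The proof extends to
responses missing at random.

\medskip
\noindent{\it Key-words:} Empirical likelihood; Wilks' theorem; Two-phase model;
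Nonlinear regression; Missing response.\\
{\it AMS Subject Classification:} 62G20; 62J02; 62F03.

\section{Introduction}
The observations follow a nonlinear regression whose parameter changes after a
known index $k$:
\begin{equation}\label{model}
Y_i=\begin{cases}
f(X_i,\beta)+\eps_i, & i=1,\dots,k,\\
f(X_i,\beta_1)+\eps_i, & i=k+1,\dots,n.
\end{cases}
\end{equation}
The quantity of interest is $\gamma=\beta-\beta_1\in\R^d$, and $\beta$ is a
nuisance parameter. To test
$$H_0:\gamma=\gamma_0,$$
Salloum (2014) introduced an empirical likelihood statistic
$\Z(\gamma_0,\lambda,\beta)$ with a single Lagrange multiplier $\lambda$.
Theorem 3.1 of that paper says that its limit under $H_0$ is $\chi^2_d$. Our aim
is to prove this theorem simply, for the same statistic, every $d$ and
$\gamma_0$, and errors with only two moments and possibly unequal variances.

One point in the statement has to be corrected. The theorem is printed with
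$(\lambda,\beta)$ unspecified, and its proof takes a joint critical point of
$\Z$. \emph{With that choice the theorem is false.} In Example \ref{ex1} all the
assumptions hold, yet every critical point is inconsistent and gives the limit
$\frac{144}{125}\chi^2_1$. We keep the score equation for $\lambda$ and let
$\beta$ maximize the empirical likelihood from which $\Z$ is derived. More
generally, we allow any $\beta$ within $\oP(n^{-1/4})$ of the true value. This
includes every critical point that is so close, and the rate cannot be relaxed
(Example \ref{ex2}).

Empirical likelihood goes back to Owen (1988, 1990), and Qin and Lawless (1994)
developed it for estimating equations. Differences of linear regression
coefficients were treated by Zi et al.\ (2012) and, with missing responses, by Yu
et al.\ (2014); see Xue (2009) for one sample. Tsao and Wu (2014) obtained a
chi-squared limit for general two-sample estimating equations under stronger
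moment conditions. The classical argument checks a convex hull condition, bounds
the multiplier, expands it, and substitutes it into an expansion of the
statistic. Salloum (2014) uses a third-order expansion in $(\lambda,\beta)$ and
results of Ciuperca and Salloum (2015). Hjort et al.\ (2009, Theorem 2.1) assume
the convex hull condition and approximate the dual criterion by a quadratic. Peng
and Schick (2013, Lemma 5.2 and Theorem 6.1) remove that condition and turn the
classical steps into deterministic inequalities.

Here those steps are replaced by the chain of inequalities (\ref{chain}), each
link of which takes a line. The same chain gives the existence of the multiplier
and the $\sqrt n$-consistency of the estimator. Its asymptotic consequence, Lemma
\ref{proj}(c), is known from the last two papers, and its ingredients also have
precedents. The closest is the pairing of explicit weights with a duality bound
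in Namkoong (2026, Lemma 1), following Duchi et al.\ (2021). Our weights are those
of Euclidean likelihood (Owen, 2001). Our trial multiplier is a damped Newton
step, as in the theory of self-concordance (Nesterov and Nemirovskii, 1994; Owen,
2013). Newey and Smith (2004) used a trial multiplier to obtain the rate of an
estimator. The cancellation of the nuisance parameter is the principle behind the
$C(\alpha)$ tests of Neyman (1959).

Section 2 fixes the assumptions. Sections 3 and 4 state the results for complete
and missing responses, and Section 5 gives the counterexamples. The proofs are in
Section 6. The main theorem uses only Lemmas \ref{proj} and \ref{basic} and the
first two proofs of Section 6.2.

\section{Hypothesis, notation and assumptions}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, a
dot for differentiation in $\beta$, and $C$ for positive constants. The phases
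are $I_1=\{1,\dots,k\}$ and $I_2=\{k+1,\dots,n\}$. Their sizes satisfy
$n_r/n\to\kappa_r\in(0,1)$, $r=1,2$. The $X_i$ are i.i.d.\ copies of a vector
$X$ with values in a compact set $\Upsilon\subset\R^p$. The errors are
independent of each other and of the design.

We work under $H_0$. The true parameters of the phases, $\theta_1=\beta^0$ and
$\theta_2=\beta^0-\gamma_0$, are interior to the compact parameter set
$\Gamma\subset\R^d$. The estimating functions are
$$
g_i(\beta)=\begin{cases}
\dot f(X_i,\beta)\,[Y_i-f(X_i,\beta)], & i\in I_1,\\
\dot f(X_i,\beta)\,[Y_i-f(X_i,\beta-\gamma_0)], & i\in I_2.
\end{cases}
$$
Their mean over phase $r$ and its Jacobian matrix are
$$
G_{rn}(\beta)=\frac1{n_r}\sum_{i\in I_r}g_i(\beta),\qquad
V_{rn}(\beta)=\dot G_{rn}(\beta).
$$
We keep the labels of Salloum (2014) for the assumptions.
\begin{description}
\item[(A1)] In phase $r$ the errors are identically distributed, with mean zero
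and variance $\sigma_r^2\in(0,\infty)$.
\item[(A2)] $f$ is continuous in $x$ and three times differentiable in $\beta$.
\item[(A3)] The second and third derivatives of $f$ in $\beta$ are bounded for
$x\in\Upsilon$ and $\beta$ near the true parameter.
\item[(A5)] $V_{rn}(\beta^0)^{-1}=\OP(1)$ for $r=1,2$.
\end{description}
In (A3) the true parameter is understood to be that of either phase, since the
second phase evaluates $f$ near $\theta_2$. Our (A5) is the part that we need of
the uniform nonsingularity assumed in the original. The moment conditions (A4)
and (A6) of that paper are not used.

\section{Model with complete data}
\subsection{Test statistic}
For a family $a=(a_1,\dots,a_m)$ of vectors in $\R^d$, put
\begin{align*}
\Lambda(a)&=\inf\Big\{-2\sum_i\log(mp_i):\ p_i>0,\ \sum_ip_i=1,\
\sum_ip_ia_i=0\Big\},\\
L(a)&=\sup\Big\{2\sum_i\log(1+\lambda^\top a_i):\ \lambda\in\R^d,\
1+\lambda^\top a_i>0\text{ for all }i\Big\},
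\end{align*}
with $\inf\emptyset=\infty$. Both are nonnegative, and neither changes when all
the $a_i$ are multiplied by one invertible matrix. Minus twice the log empirical
likelihood ratio of model (\ref{model}) at $(\gamma_0,\beta)$ is
$$
\ell(\beta)=\Lambda\big((g_i(\beta))_{i\in I_1}\big)
+\Lambda\big((g_i(\beta))_{i\in I_2}\big).
$$
Salloum's statistic arises from $\ell$ by tying together the multipliers of the
two phases. With $z_i(\beta)=V_{rn}(\beta)^{-1}g_i(\beta)$ for $i\in I_r$, it is
\begin{equation}\label{Z}
\Z(\gamma_0,\lambda,\beta)=
2\sum_{i\in I_1}\log\Big(1+\frac n{n_1}\lambda^\top z_i(\beta)\Big)
+2\sum_{i\in I_2}\log\Big(1-\frac n{n_2}\lambda^\top z_i(\beta)\Big),
\end{equation}
defined where all the logarithms are. The original $z_i$ carry a further
normalizing matrix, common to both phases. We absorb it into $\lambda$, which
changes neither the maximum over $\lambda$ nor the critical values in
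$(\lambda,\beta)$.

\subsection{Asymptotic behaviour of $\Z$}
The assumptions do not identify $\beta^0$ in all of $\Gamma$, so estimation is
local, as in the original paper. Let $B$ be a closed ball of small fixed radius
about $\beta^0$. A \emph{maximum empirical likelihood estimator} is a minimizer of
$\ell$ on $B$. A \emph{least squares estimator} is a minimizer of
$\sum_{i\in I_1}[Y_i-f(X_i,\beta)]^2$ on $B$. Both exist by compactness, and we
take measurable versions. A consistent global minimizer lies in $B$ with
probability tending to one, so it is covered too.

\begin{prp}\label{rate}
Assume $H_0$, (A1)--(A3) and (A5). If the radius of $B$ is small enough, both
estimators satisfy $\hat\beta-\beta^0=\OP(n^{-1/2})$.
\end{prp}

\begin{thm}\label{main}
Assume $H_0$, (A1)--(A3) and (A5). Let $\hat\beta$ be either estimator of
Proposition \ref{rate}, or any other random vector with
$\hat\beta-\beta^0=\oP(n^{-1/4})$. With probability tending to one, the score
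equation $\partial_\lambda\Z(\gamma_0,\lambda,\hat\beta)=0$ has a unique solution
$\hat\lambda$, which maximizes $\Z(\gamma_0,\cdot,\hat\beta)$. Moreover,
$$\Z(\gamma_0,\hat\lambda,\hat\beta)\toL\chi^2_d.$$
\end{thm}

The profile empirical likelihood ratio itself has the same limit.

\begin{cor}\label{profile}
In the setting of Theorem \ref{main},
$\min_B\ell=\Z(\gamma_0,\hat\lambda,\hat\beta)+\oP(1)$.
\end{cor}

Let $\hat\beta$ be the least squares estimator, which does not depend on
$\gamma$, and let $c_{1-\alpha;d}$ be the $(1-\alpha)$ quantile of $\chi^2_d$. By
Theorem \ref{main}, the region
$$
CR_\alpha=\Big\{\gamma:\ \sup_\lambda\Z(\gamma,\lambda,\hat\beta)
<c_{1-\alpha;d}\Big\}
$$
has asymptotic coverage $1-\alpha$.

\section{Model with missing response data}
Now $Y_i$ is seen only when an indicator $\delta_i$ equals $1$. The triples
$(X_i,Y_i,\delta_i)$ are independent, and
$\PP[\delta_i=1\mid X_i,Y_i]=\pi_r(X_i)>0$ for $i\in I_r$.

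\subsection{Test statistics}
Given kernels $K_r$ and bandwidths $h_{rn}$, put, for $i\in I_r$,
$$
\hat\pi_r(x)=\frac{\sum_{l\in I_r}\delta_lK_r((X_l-x)/h_{rn})}
{\max\{1,\sum_{l\in I_r}K_r((X_l-x)/h_{rn})\}},\qquad
w_i=\frac{\delta_i}{\pi_r(X_i)},\qquad
\hat w_i=\frac{\delta_i}{\hat\pi_r(X_i)},
$$
with $\hat w_i=0$ when $\delta_i=0$. Let $\tilde\theta_r$ minimize
$\sum_{i\in I_r}\delta_i[Y_i-f(X_i,\theta)]^2$ on a small fixed ball about
$\theta_r$. Salloum (2014) considers three substitutes for $g_i$:
\begin{itemize}
\item \emph{complete-case}: $g_{i,C}=\delta_ig_i$;
\item \emph{weighted}: $g_{i,W}=w_ig_i$;
\item \emph{imputed}: $g_{i,R}$ is $g_i$ with $Y_i$ replaced by
$Y_{i,R}=\hat w_iY_i+(1-\hat w_i)f(X_i,\tilde\theta_r)$.
\end{itemize}
Each yields its own $V_{rn}$, $\ell$ and statistic (\ref{Z}), the last written
$\mathcal Z_{nk,C}$, $\mathcal Z_{nk,W}$ or $\mathcal Z_{nk,R}$. The least
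squares criterion is weighted or imputed in the same way.

\subsection{Asymptotic behaviour of the three statistics}
\begin{description}
\item[(A7$'$)] $h_{rn}\to0$ and $nh_{rn}^p\to\infty$.
\item[(A8)] $K_r$ is nonnegative, bounded, compactly supported, and bounded away
from zero near the origin.
\item[(A9$'$)] $\pi_1$ and $\pi_2$ are continuous on $\Upsilon$.
\item[(A10)] Each of the three versions of $V_{rn}$ satisfies (A5).
\end{description}
Condition (A9$'$) takes the place of the original differentiability condition
(A9). Conditions (A7$'$) and (A8) concern only the imputed statistic. The original
(A7) bounds the bandwidths only from above, which is not enough (Example
\ref{ex3}).

\begin{thm}\label{missing}
Assume $H_0$, (A1)--(A3) and the four conditions above. Then Proposition
\ref{rate}, Theorem \ref{main} and Corollary \ref{profile} hold for each of
$\mathcal Z_{nk,C}$, $\mathcal Z_{nk,W}$ and $\mathcal Z_{nk,R}$.
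\end{thm}

\section{Counterexamples}
This section explains why the original statements have to be amended. It is not
used in the proofs. Throughout, $d=1$, $n=2k$, $X$ is uniform on $[0,1]$, and the
errors are uniform on $[-1/\sqrt3,1/\sqrt3]$, with variance $1/9$. Their mean over
$I_r$ is $\bar\eps_r$. All of the original assumptions (A1)--(A6) hold in each
example.

\begin{exa}[The joint score equations give a wrong limit]\label{ex1}
Take $f(x,\beta)=\log\beta$, $\Gamma=[e^{-1/4},e^{1/4}]$, $\beta^0=1$ and
$\gamma_0=0$. Put $v=\log\beta$ and $m_r=1+\bar\eps_r-v>1/6$. Then
$V_{rn}=-m_r/\beta^2$. After absorbing the factor $-2\beta$ into $\lambda$,
$$
\Z=2\sum_i\log(1+\lambda a_i),\qquad
a_i=(-1)^{r-1}\,\frac{\eps_i-v}{m_r}\quad(i\in I_r).
$$
Primes denote derivatives in $v$, and all estimates are uniform in $|v|\le1/4$.
The $a_i$ and $a_i'$ are bounded, and
$$
s:=\sum_ia_i=\frac{k(\bar\eps_1-\bar\eps_2)}{m_1m_2},\qquad
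\frac Sn:=\frac1n\sum_ia_i^2\toP F(v)=\frac{1/9+v^2}{(1-v)^2},\qquad
\frac{S'}n\toP F'(v).
$$
So $\tau=|s|\max_i|a_i|/S\toP0$. By Lemma \ref{proj}(a) and strict concavity,
with probability tending to one $\partial_\lambda\Z=0$ has a unique solution
$\lambda(v)$ for every $v$. It is continuous by the implicit function theorem.

Put $\omega_i=1/(1+\lambda a_i)=1-\lambda\omega_ia_i$. The equation for
$\lambda(v)$ reads $s=\lambda\sum_i\omega_ia_i^2$. Hence $\lambda s>0$ almost
surely, and $|s|\ge|\lambda|S/(1+C|\lambda|)$. It follows that $\lambda\toP0$ and
$\max_i|\omega_i-1|\toP0$. At $\lambda=\lambda(v)$, therefore,
$$
\frac{\partial_v\Z}{2\lambda s}=\frac{\sum_i\omega_ia_i'}{s}
=\frac{s'}s-\frac{\sum_i\omega_ia_ia_i'}{\sum_i\omega_ia_i^2}
\toP\frac2{1-v}-\frac{F'(v)}{2F(v)}=\frac{(1-3v)(1-6v)}{(1-v)(1+9v^2)}.
$$
On $[-1/4,1/4]$ the limit vanishes only at $v=1/6$, where it passes from positive
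to negative. Thus, with probability tending to one, the system
$\partial_\lambda\Z=\partial_\beta\Z=0$ has solutions, among them the maximizers
of $\Z$. For \emph{every} choice of solution,
$\hat\beta\toP e^{1/6}\ne\beta^0$, and Lemma \ref{proj}(c), applied to
$a_i/\sqrt n$, gives
$$
\Z(\gamma_0,\hat\lambda,\hat\beta)
=\frac{9k(\bar\eps_1-\bar\eps_2)^2/2}{(1-v)^2(1+9v^2)}\bigg|_{v=1/6}+\oP(1)
\toL\frac{144}{125}\,\chi^2_1.
$$
This contradicts Proposition 3.1 of Salloum (2014), and also Theorem 3.1 there
when it is read at a solution of the joint system.
\end{exa}

\begin{exa}[The rate $\oP(n^{-1/4})$ is sharp]\label{ex2}
Keep $f=\log\beta$, and take $\Gamma=[1/4,2]$, $\theta_1=1$, $\theta_2=1/2$ and
$\hat\beta=1+u$ with $u=n^{-1/4}$. Direct calculation gives
$G_{rn}(\hat\beta)/V_{rn}(\hat\beta)=y_r/(1-y_r/\hat\beta)$, where
$$
y_r=(\theta_r+u)\big[\log(1+u/\theta_r)-\bar\eps_r\big]
=u+\frac{u^2}{2\theta_r}-\theta_r\bar\eps_r+\OP(n^{-3/4}).
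$$
The ratio thus equals $y_r+u^2+\OP(n^{-3/4})$. In the notation of the proof of
Theorem \ref{main}, $s=U_1-U_2-\frac12+\oP(1)$, while (\ref{var}) still holds. By
Lemma \ref{proj}(c), the limit is a noncentral chi-squared law.
\end{exa}

\begin{exa}[The bandwidths need a lower bound]\label{ex3}
Take $f(x,\beta)=\beta$, $\pi_r\equiv1/2$, $K_r=\mathbf 1_{[-1,1]}$ and
$h_{rn}=n^{-3}$, as the original (A7) allows. With probability tending to one, no
two design points are within $h_{rn}$ of each other, so $\hat w_i=\delta_i$. The
imputed responses of phase $r$ then have the same mean as the observed ones, with
asymptotic variance $2\sigma_r^2/n_r$. Their sample variance tends to
$\sigma_r^2/2$. By Lemma \ref{proj}(c), $\max_\lambda\mathcal Z_{nk,R}$ at
$\beta^0$ tends in law to $4\chi^2_1$.
\end{exa}

\section{Appendix}
\subsection{Lemmas}
Given $a_1,\dots,a_m\in\R^d$, let $t$ be the orthogonal projection of
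$(1,\dots,1)$ onto the subspace
$E=\{(\lambda^\top a_i)_{i\le m}:\lambda\in\R^d\}$ of $\R^m$. Put
$$
s=\sum_ia_i,\qquad S=\sum_ia_ia_i^\top,\qquad Q=\sum_it_i^2,\qquad
\tau=\max_i|t_i|.
$$

\begin{lem}\label{proj}
(a) We have
\begin{equation}\label{chain}
\frac Q{1+\tau}\le L(a)\le\Lambda(a)\le\frac Q{1-\tau},
\end{equation}
the last inequality provided that $\tau<1$. In that case the supremum $L(a)$ is
attained.

\noindent(b) $\|s\|\le(1+\Lambda(a))\big(\sum_i\|a_i\|^2\big)^{1/2}$.

\noindent(c) If a sequence of random families satisfies $s=\OP(1)$,
$\max_i\|a_i\|\toP0$ and $S\toP\Omega$ with $\Omega$ positive definite, then
$\tau\toP0$, and both $L(a)$ and $\Lambda(a)$ equal
$s^\top\Omega^{-1}s+\oP(1)$.
\end{lem}

\begin{proof}
(a) Orthogonality gives $\sum_i(1-t_i)a_i=0$ and $\sum_it_i=Q$. Since
$x-\log(1+x)=x^2\int_0^1y(1+xy)^{-1}dy$,
\begin{equation}\label{log}
2\log(1+x)\ge2x-x^2/c\qquad\text{whenever }0<c\le\min(1,1+x).
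\end{equation}
For $c=1/(1+\tau)$, the vector $ct$ lies in $E$ and $1+ct_i\ge c$. So
(\ref{log}) gives $L(a)\ge2cQ-cQ=cQ$.

For admissible $p$ and $\lambda$, the positive numbers
$mp_i(1+\lambda^\top a_i)$ have mean $1$, hence product at most $1$. So
$L(a)\le\Lambda(a)$.

If $\tau<1$, the weights $p_i=(1-t_i)/(m-Q)$ are admissible, and (\ref{log}) with
$c=1-\tau$ gives
$$
\Lambda(a)\le2m\log(1-Q/m)-2\sum_i\log(1-t_i)\le-2Q+2Q+\frac Q{1-\tau}.
$$
These positive weights satisfy $\sum_ip_i(1+x_i)=1$ for $x\in E$, so the set
$\{x\in E:\min_ix_i\ge-1\}$ is compact. The product $\prod_i(1+x_i)$ has a
maximum there, which is at least $1$. Hence $L(a)$ is attained.

(b) Since $\tau\le\sqrt Q$, part (a) gives
$\Lambda(a)\ge Q/(1+\sqrt Q)\ge\sqrt Q-1$. Apply the Cauchy--Schwarz inequality to
$s=\sum_it_ia_i$.

(c) When $S$ is invertible, $t_i=s^\top S^{-1}a_i$ and $Q=s^\top S^{-1}s$. Hence
$\tau\toP0$, and (a) applies.
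\end{proof}

The next lemma collects all that we use about the model.

\begin{lem}\label{basic}
Assume $H_0$, (A1)--(A3) and (A5), and let $B$ be small enough. There are
invertible matrices $A_r$ and $\Sigma_r$, with $-A_1$, $\Sigma_1$, $\Sigma_2$
positive definite, such that:
\begin{itemize}
\item[(i)] on $B$, the norms of $g_i$, $\dot g_i$, $\ddot g_i$ are at most $e_i$,
where $n^{-1}\sum_ie_i^2\le C+\oP(1)$;
\item[(ii)] $V_{rn}(\beta^0)\toP A_r$, \
$n_r^{-1}\sum_{i\in I_r}g_i(\beta^0)g_i(\beta^0)^\top\toP\Sigma_r$, \ and \
$\max_i\|g_i(\beta^0)\|=\oP(\sqrt n)$;
\item[(iii)] the vectors $\sqrt{n_r}\,G_{rn}(\beta^0)$, $r=1,2$, converge jointly
in law to independent $\mathcal N(0,\Sigma_r)$ vectors.
\end{itemize}
\end{lem}

\begin{proof}
For each $\beta$, $f(\cdot,\beta)$ is bounded on the compact set $\Upsilon$. By
(A3), each component of $\dot f(\cdot,\theta_r)$ is within a constant of a fixed
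difference quotient of $f$, so it is bounded too. Hence $f$ and its first three
derivatives are bounded for $x\in\Upsilon$ and $\beta$ near $\theta_1$ or
$\theta_2$. This gives (i) with $e_i=C(1+|\eps_i|)$. For $i\in I_r$,
\begin{equation}\label{true}
g_i(\beta^0)=\dot f(X_i,\beta^0)\eps_i,\qquad
\dot g_i(\beta^0)=\ddot f(X_i,\beta^0)\eps_i
-\dot f(X_i,\beta^0)\dot f(X_i,\theta_r)^\top.
\end{equation}
So (ii) and (iii) follow from the law of large numbers, the central limit
theorem, and the fact that $n\PP[|\eps_i|>\eta\sqrt n]\to0$ for $\eta>0$ when the
variance is finite. The limits are
$A_r=-\E[\dot f(X,\beta^0)\dot f(X,\theta_r)^\top]$ and
$\Sigma_r=-\sigma_r^2A_1$, and they are invertible by (A5).
\end{proof}

The last lemma is needed only for the imputed statistic.

\begin{lem}\label{kernel}
Under (A7$\,'$), (A8) and (A9$\,'$), $\max_i\E(\hat w_i-w_i)^2\to0$.
\end{lem}

\begin{proof}
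Fix a phase, whose indices are exchangeable, and drop the subscript $r$. Put
$K_{il}=K((X_l-X_i)/h)$, $N_i=\sum_lK_{il}\ge K(0)$ and
$P_i=N_i^{-1}\sum_l\delta_lK_{il}$. Split $\Upsilon$ into $O(h^{-p})$ cells so
small that $K_{il}\ge1/C$ whenever $X_i$ and $X_l$ share a cell. If $N_i\le M$,
the cell of $X_i$ holds at most $CM$ points. For fixed $M$ there are thus
$O(h^{-p})=o(n)$ such indices, and so $N_i\toP\infty$.

Given the design, $P_i$ has mean $\pi(X_i)+o(1)$ uniformly, because $\pi$ is
uniformly continuous. By the inequality of Hoeffding (1963), a sum of independent
variables with values in $[0,K_{il}]$ deviates from its mean by more than $x$ with
probability at most $2\exp(-2x^2/\sum_lK_{il}^2)$. As $\sum_lK_{il}^2\le CN_i$,
for each $\eta>0$ and all large $n$,
$$
\PP\big[|P_i-\pi(X_i)|>\eta\mid X_1,\dots,X_n\big]\le2e^{-\eta^2N_i/C}.
$$
Since $\min\pi>0$, it follows that $\hat w_i-w_i\toP0$. Moreover
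$\hat w_i\le\max(1,N_i)/K(0)$ always, and $\hat w_i\le C$ when
$P_i\ge\frac12\min\pi$. The last display therefore bounds $\E\hat w_i^4$, and
uniform integrability finishes the proof.
\end{proof}

\subsection{Proofs of the proposition and theorems}

\begin{proof}[\bf Proof of Proposition \ref{rate}]
Let $\mu>0$ be the least eigenvalue of $-A_1$. By Lemma \ref{basic}(i) and (ii),
if $B$ is small enough then $\sup_B\|V_{1n}-A_1\|\le\mu/2$ with probability
tending to one. We work on this event and put $u=\hat\beta-\beta^0$.

Let $\hat\beta$ minimize $\ell$. Lemma \ref{proj}(c), applied to
$g_i(\beta^0)/\sqrt{n_r}$ in each phase, gives
$\ell(\hat\beta)\le\ell(\beta^0)=\OP(1)$. By Lemma \ref{proj}(b),
$k\|G_{1n}(\hat\beta)\|\le(1+\ell(\hat\beta))(\sum_ie_i^2)^{1/2}=\OP(\sqrt n)$.
Hence
$$
\tfrac\mu2\|u\|\le\|G_{1n}(\hat\beta)-G_{1n}(\beta^0)\|=\OP(n^{-1/2}).
$$
The least squares criterion, divided by $2k$, has gradient $-G_{1n}$ and Hessian
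$-V_{1n}$. Comparing its values at its minimizer and at $\beta^0$ gives
$\frac\mu4\|u\|^2\le G_{1n}(\beta^0)^\top u$. So again $u=\OP(n^{-1/2})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
In every case $u=\hat\beta-\beta^0=\oP(n^{-1/4})$. Put
$\hat V_r=V_{rn}(\hat\beta)$ and
$$
b_i=\frac{\sqrt n}{n_r}\hat V_r^{-1}g_i(\hat\beta)\quad(i\in I_r),\qquad
U_r=\sqrt n\,A_r^{-1}G_{rn}(\beta^0),\qquad
\Omega_r=\kappa_r^{-1}A_r^{-1}\Sigma_r(A_r^{-1})^\top.
$$
By Lemma \ref{basic}(i), both $\hat V_r-V_{rn}(\beta^0)$ and
$n^{-1}\sum_i\|g_i(\hat\beta)-g_i(\beta^0)\|^2$ are $\oP(1)$. So the three
statements of (ii) hold at $\hat\beta$ as well, and
\begin{equation}\label{var}
\sum_{i\in I_r}b_ib_i^\top\toP\Omega_r,\qquad\max_i\|b_i\|\toP0.
\end{equation}
Taylor's formula, centred at $\hat\beta$, gives
$G_{rn}(\beta^0)=G_{rn}(\hat\beta)-\hat V_ru+\OP(\|u\|^2)$. Multiplying by
$\sqrt n\,\hat V_r^{-1}$, we get
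\begin{equation}\label{sum}
\sum_{i\in I_r}b_i=U_r+\sqrt n\,u+\oP(1).
\end{equation}
Take $a_i=b_i$ on $I_1$ and $a_i=-b_i$ on $I_2$, so that
$\Z(\gamma_0,\lambda,\hat\beta)=2\sum_i\log(1+\sqrt n\,\lambda^\top a_i)$. The
term $\sqrt n\,u$ is the same in both phases, so it cancels from $s=\sum_ia_i$.
With $\Omega=\Omega_1+\Omega_2$, Lemma \ref{basic}(iii) and (\ref{var}) give
$$
s=U_1-U_2+\oP(1)\toL\mathcal N(0,\Omega),\qquad S\toP\Omega.
$$
By Lemma \ref{proj}(a) and (c), the supremum over $\lambda$ is attained with
probability tending to one. The function is strictly concave when $S$ is
invertible, so its maximizer is the only solution of the score equation. Finally,
by Lemma \ref{proj}(c),
\[
\Z(\gamma_0,\hat\lambda,\hat\beta)=L(a)
=(U_1-U_2)^\top\Omega^{-1}(U_1-U_2)+\oP(1)\toL\chi^2_d.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{profile}]
For any random $v=\OP(1)$, relations (\ref{var}) and (\ref{sum}) hold with
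$u=v/\sqrt n$. Lemma \ref{proj}(c), applied to each phase, gives
$$
\ell(\beta^0+v/\sqrt n)=q(v)+\oP(1),\qquad
q(v)=\sum_{r=1}^2(U_r+v)^\top\Omega_r^{-1}(U_r+v).
$$
The minimum of $q$ is $T=(U_1-U_2)^\top\Omega^{-1}(U_1-U_2)$, attained at
$v^*=-U_1+\Omega_1\Omega^{-1}(U_1-U_2)=\OP(1)$. Taking $v=v^*$ gives
$\min_B\ell\le T+\oP(1)$. Taking the $v$ that corresponds to a minimizer of
$\ell$, as Proposition \ref{rate} permits, gives $\min_B\ell\ge T+\oP(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{missing}]
The three proofs above rest only on the conclusions of Lemma \ref{basic}, so we
check those. Since responses are missing at random, the errors are independent of
all the pairs $(X_l,\delta_l)$.

The complete-case and weighted functions are $\omega_ig_i$, with a bounded weight
$\omega_i=\delta_i$ or $w_i$. The proof of Lemma \ref{basic} applies with, for
$i\in I_r$,
$$
A_r=-\E[\omega_i\dot f(X_i,\beta^0)\dot f(X_i,\theta_r)^\top],\qquad
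\Sigma_r=\sigma_r^2\,\E[\omega_i^2\dot f(X_i,\beta^0)\dot f(X_i,\beta^0)^\top].
$$
By (A10) the $A_r$ are invertible, so neither $\dot f(X,\theta_1)$ nor
$\dot f(X,\theta_2)$ lies almost surely in a proper subspace. As $\pi_r>0$, the
matrices $\Sigma_r$ and
$\E[\pi_r(X)\dot f(X,\theta_r)\dot f(X,\theta_r)^\top]$ are positive definite.

For the imputed functions, apply the least squares argument of Proposition
\ref{rate} to the complete cases of phase $r$, with the last matrix as limiting
Hessian. It gives $\tilde\theta_r-\theta_r=\OP(n^{-1/2})$. Thus, uniformly in
$i\in I_r$,
$$
\Delta_i:=f(X_i,\tilde\theta_r)-f(X_i,\theta_r)
=\dot f(X_i,\theta_r)^\top(\tilde\theta_r-\theta_r)+\OP(n^{-1})=\OP(n^{-1/2}).
$$
The $Y_{i,R}$ follow model (\ref{model}) with errors $w_i\eps_i+\rho_i$, where
$$
\rho_i=(\hat w_i-w_i)\eps_i-(\hat w_i-w_i)\Delta_i+(1-w_i)\Delta_i.
$$
Lemma \ref{kernel} gives $n^{-1}\sum_i\rho_i^2\toP0$. Also, each of the three
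terms of $\rho_i$ contributes $\oP(1)$ to
$n^{-1/2}\sum_{i\in I_r}\dot f(X_i,\beta^0)\rho_i$. For the first, the summands
are centred and uncorrelated, so the second moment is at most
$C\max_i\E(\hat w_i-w_i)^2$. The second is at most
$\OP(1)\,n^{-1}\sum_i|\hat w_i-w_i|$. For the third, insert the expansion of
$\Delta_i$ and use the law of large numbers with $\E[1-w_i\mid X_i]=0$.

Hence (i) holds with $e_i=C(1+|w_i\eps_i|+|\rho_i|)$. By (\ref{true}), written
with the new errors, (ii) and (iii) hold with the matrices of the weighted case.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Ciuperca, G., Salloum, Z., 2015. Empirical likelihood test in a posteriori
change-point nonlinear model. \textit{Metrika}, 78, 919--952.
\item Duchi, J.C., Glynn, P.W., Namkoong, H., 2021. Statistics of robust
optimization: a generalized empirical likelihood approach. \textit{Mathematics of
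Operations Research}, 46, 946--969.
\item Hjort, N.L., McKeague, I.W., Van Keilegom, I., 2009. Extending the scope of
empirical likelihood. \textit{Annals of Statistics}, 37, 1079--1111.
\item Hoeffding, W., 1963. Probability inequalities for sums of bounded random
variables. \textit{Journal of the American Statistical Association}, 58, 13--30.
\item Namkoong, H., 2026. Empirical likelihood for directionally differentiable
functionals. arXiv:2603.27743.
\item Nesterov, Y., Nemirovskii, A., 1994. \textit{Interior-Point Polynomial
Algorithms in Convex Programming}. SIAM.
\item Newey, W.K., Smith, R.J., 2004. Higher order properties of GMM and
generalized empirical likelihood estimators. \textit{Econometrica}, 72, 219--255.
\item Neyman, J., 1959. Optimal asymptotic tests of composite statistical
hypotheses. In \textit{Probability and Statistics: The Harald Cram\'er Volume},
213--234. Wiley.
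\item Owen, A.B., 1988. Empirical likelihood ratio confidence intervals for a
single functional. \textit{Biometrika}, 75, 237--249.
\item Owen, A.B., 1990. Empirical likelihood ratio confidence regions.
\textit{Annals of Statistics}, 18, 90--120.
\item Owen, A.B., 2001. \textit{Empirical Likelihood}. Chapman and Hall/CRC.
\item Owen, A.B., 2013. Self-concordance for empirical likelihood.
\textit{Canadian Journal of Statistics}, 41, 387--397.
\item Peng, H., Schick, A., 2013. Empirical likelihood approach to goodness of fit
testing. \textit{Bernoulli}, 19, 954--981.
\item Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating
equations. \textit{Annals of Statistics}, 22, 300--325.
\item Salloum, Z., 2014. Empirical likelihood confidence regions for the
parameters of a two phases nonlinear model with and without missing response data.
arXiv:1406.3960.
\item Tsao, M., Wu, F., 2014. Two-sample extended empirical likelihood for
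estimating equations. arXiv:1412.7206.
\item Xue, L., 2009. Empirical likelihood for linear models with missing
responses. \textit{Journal of Multivariate Analysis}, 100, 1353--1366.
\item Yu, W., Niu, C., Xu, W., 2014. An empirical likelihood inference for the
coefficient difference of a two-sample linear model with missing response data.
\textit{Metrika}, 77, 675--693.
\item Zi, X., Zou, C., Liu, Y., 2012. Two-sample empirical likelihood method for
difference between coefficients in linear regression model. \textit{Statistical
Papers}, 53, 83--93.
\end{list}

\end{document}
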